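\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\sloppy

\title{A Sum Rule for the Bias of Temporal Difference Learning\\ on Non-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a non-Markov process, the limit of temporal difference (TD) learning differs from the best prediction of the discounted cost in the same function class. We ask how large this bias can be in total over all memory lengths. We show that the squared biases are summable for every stationary process, with no mixing, filter stability or finiteness assumption. For TD(0) on sliding windows with discount factor $\beta$, the sum is at most $\beta^2/(1-\beta^2)$ times the mean square error that memory can remove. The biases of different windows are also almost orthogonal, so the average over $M$ windows has bias $O(1/M)$. We find the optimal constants for every TD($\lambda$), both for windows and for memories made of exponential traces.

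As a consequence, a geometric average over window lengths is at least as accurate as the best approximation by the original features. We characterize the bias sequences that TD(0) can have on windows, and we show that for stacked features our bound is asymptotically an identity. For partially observed Markov decision processes, we obtain bounds in which a square summable sequence takes the place of the filter stability term.
\end{abstract}

\section{Introduction}

Temporal difference learning is often run on a state that is not Markov, such as a window of recent observations. Kara \cite{kara2026} shows that linear TD(0) still converges under ergodicity and mixing conditions. Its limit solves the projected Bellman equation of a \emph{stationary regime MDP}, the Markov model that has the same one-step statistics as the data. This model need not have the same value function as the real process. The gap is left open for general processes in \cite[Section 2.5]{kara2026}. For finite windows in a partially observed MDP (POMDP), it is estimated there through filter stability.

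For any one window length the gap can be large. However, a single process determines a whole sequence of stationary regime MDPs, one for each length. We study this sequence and ask:
\begin{itemize}
\item Can one process bias TD learning at many memory lengths at once?
\item Do the biases at different lengths add up or cancel?
\item Does slow forgetting make TD learning worse, relative to the best predictor with the same memory?
\end{itemize}

The answers are simplest to state in the tabular case. Let $J_N$ be the value function of the stationary regime MDP for windows of length $N$. Let $V_N$ be the true expected discounted cost given the same window, and $V_\infty$ the one given the whole observed past. We prove that for every stationary process
\begin{align}\label{intro}
\sum_{N=0}^\infty\|J_N-V_N\|^2\le\frac{\beta^2}{1-\beta^2}\|V_\infty-V_0\|^2,
\qquad
\Big\|\frac1M\sum_{N=0}^{M-1}(J_N-V_N)\Big\|\le\frac{\beta\,\|V_\infty-V_0\|}{(1-\beta)M},
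\end{align}
in the $L_2$ norm, and that neither constant can be lowered. Thus a process has a fixed budget of bias to spend over all window lengths, although $V_N$ may approach $V_\infty$ arbitrarily slowly. The reason is that the bias at length $N$ is caused only by the one observation that has just left the window.

\subsection{Related Work}

The classical bound of Tsitsiklis and Van Roy \cite{tvr1997,tvr1999} says that the error of the TD(0) limit is at most $(1-\beta^2)^{-1/2}$ times the best approximation error. Instance-dependent refinements and lower bounds are given in \cite{yu2010,scherrer2010,mou2020,amortila2023}. These results concern one feature space. For windows, the classical argument gives
\begin{align}\label{classical}
\|J_N-V_N\|^2\le\frac{\beta^2}{1-\beta^2}\sum_{k\ge N}\|V_{k+1}-V_k\|^2,
\end{align}
which tends to zero at no particular rate. We start from the same error equation and the same Pythagorean step, and show that only the first term of the sum is needed. Sums of squared differences over nested spaces also appear as quasi-orthogonality estimates for Galerkin methods \cite{feischl2022}. The spaces there are arbitrary, and the constant grows with their number.

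That TD learning is biased under partial observation was shown in \cite{singh1994}. Error bounds for finite-memory learning have relied on filter stability or on related forgetting conditions \cite{kara2023,anjarlekar2025,kara2026,jordan2026,leon2026}. Cayci, He and Srikant \cite{cayci2022} instead reduce the bias by passing to multi-step returns. Allen et al.\ \cite{allen2024} use the discrepancy between TD($\lambda$) limits to detect missing memory, and Eberhard et al.\ \cite{eberhard2025} study exponential traces as an alternative to windows. For stacked linear features, the gap between $J_N$ and $V_N$ is a discounted form of the gap between iterated and direct autoregressive forecasts \cite{marcellino2006}.

The closest result in spirit is that of Sharan et al.\ \cite{sharan2018}. They show that a Markov model of order $N$ predicts with average Kullback--Leibler error at most $I/N$, where $I$ is the mutual information between past and future, regardless of mixing. We share with them the idea of charging errors to the increments of a bounded monotone quantity. Our quantity is a mean square error. It is finite even when the alphabet and $I$ are infinite, and it is compatible with linear function approximation. To our knowledge, the bounds (\ref{intro}) and their extensions below are new.

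\subsection{Problem Formulation}

All processes are jointly stationary and indexed by $t\in\mathbb{Z}$. They live on a probability space with an invertible measure preserving shift $\tau$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L_2$. The \emph{lag operator} $Lf:=f\circ\tau^{-1}$ is unitary on $L_2$.

The costs are $C_t=L^{-t}C_0$, with $C_0\in L_2$. For a discount factor $0<\beta<1$, the discounted cost is
\begin{align*}
G:=\sum_{t=0}^\infty\beta^tC_t,\qquad\text{so that}\qquad C_0=G-\beta L^{-1}G.
\end{align*}
The second identity shows that every $G\in L_2$ is the discounted cost of some cost process.

Given a state process $S_t$, basis functions $\bPhi=(\phi^1,\dots,\phi^d)^\intercal$ and $\lambda\in[0,1]$, the TD($\lambda$) iteration is
\begin{align}\label{td}
\theta_{t+1}=\theta_t+\alpha_tz_t\big[C_t+\beta\theta_t^\intercal\bPhi(S_{t+1})-\theta_t^\intercal\bPhi(S_t)\big],
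\qquad z_t=\mu z_{t-1}+\bPhi(S_t),
\end{align}
where $\mu:=\beta\lambda$. We identify a function of the state with its value at time $0$, and let $\cH\subset L_2$ be the span of the $\phi^i(S_0)$. For $J=\theta^\intercal\bPhi(S_0)$, the bracket in (\ref{td}) at time $0$ equals $(I-\beta L^{-1})(G-J)$. The stationary eligibility vector is $(I-\mu L)^{-1}\bPhi(S_0)$. Hence the mean update vanishes exactly when
\begin{align}\label{limit}
J\in\cH,\qquad\big\langle G-J,\;(I-\beta L)(I-\mu L)^{-1}f\big\rangle=0\quad\text{for all }f\in\cH.
\end{align}
This equation has a unique solution for every closed subspace $\cH$ (Lemma \ref{one_space}), which we call the \emph{TD($\lambda$) limit on $\cH$}. With $\Pi$ the orthogonal projection onto $\cH$, we call $\Pi G-J$ the \emph{bias}. It vanishes for $\lambda=1$, which corresponds to Monte Carlo regression.

For $\lambda=0$, equation (\ref{limit}) reads $J=\Pi(C_0+\beta L^{-1}J)$. This is the fixed point to which (\ref{td}) converges under the hypotheses of \cite[Theorem 1]{kara2026}. If $\cH$ consists of all square integrable functions of $S_0$, then $J$ is the value function of the stationary regime MDP and $\Pi G=E[G|S_0]$.

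Our results are as follows.
\begin{itemize}
\item \textbf{The sum rule (Section \ref{sum_sec}):} Theorem \ref{main} proves (\ref{intro}) for every TD($\lambda$) and for a class of growing memories that includes windows, stacked features and exponential traces. The constants are optimal.
\item \textbf{TD(0) on windows (Section \ref{window_sec}):}
\begin{itemize}
\item In Section \ref{factor_sec}, we remove the factor $(1-\beta^2)^{-1/2}$ by averaging over window lengths, or by erasing the window at random times in a single run.
\item In Section \ref{inverse_sec}, we determine all possible sequences of bias norms.
\item In Section \ref{identity_sec}, we find the exact asymptotic bias for stacked features. The relative loss of TD(0) is largest when the past is forgotten fastest.
\end{itemize}
\item \textbf{POMDPs (Section \ref{pomdp_sec}):} We bound the error of finite-memory policy evaluation, with arbitrary basis functions, without filter stability.
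\end{itemize}

\begin{remark}
All statements are about solutions of (\ref{limit}), with errors measured under the stationary law. They use no ergodicity. We do not study how many samples (\ref{td}) needs to approach its limit, which does depend on mixing and on the dimension.
\end{remark}

\section{A Sum Rule for the Bias}\label{sum_sec}

\subsection{The Bias on a Single Feature Space}

We first reduce TD($\lambda$) to the form of TD(0), using the M\"obius transform of a unitary operator, a standard device in operator theory. For $p,q\in(-1,1)$, let
\begin{align*}
\rho(p,q):=\frac{p-q}{1-pq}\in(-1,1),\qquad B_q:=(L-qI)(I-qL)^{-1}.
\end{align*}
The operator $B_q$ is unitary, because both factors are invertible and $\|(L-qI)f\|=\|(I-qL)f\|$ for all $f$. Multiplying through by $I-qL$ verifies the identity
\begin{align}\label{mobius}
I-\rho(p,q)B_q=\frac{1-q^2}{1-pq}\,(I-pL)(I-qL)^{-1}.
\end{align}
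We set
\begin{align}\label{kappa}
\kappa:=\rho(\beta,\mu)=\frac{\beta(1-\lambda)}{1-\beta^2\lambda},
\qquad\text{so that}\qquad
\frac{\kappa^2}{1-\kappa^2}=\frac{(\beta-\mu)^2}{(1-\beta^2)(1-\mu^2)}.
\end{align}
For TD(0) we have $\kappa=\beta$ and $B_\mu=L$.

\begin{lemma}\label{one_space}
For every closed subspace $\cH$, equation (\ref{limit}) has a unique solution $J$. Let $\cW$ be a closed subspace containing $\cH$ and $B_\mu\cH$, with projection $\Pi_\cW$. Put $b:=\Pi G-J$ and $y:=\Pi_\cW G-\Pi G$. Then $b$ is the unique solution of
\begin{align}\label{error_eq}
b=\kappa\,\Pi B_\mu^*(b+y),
\end{align}
and
\begin{align}\label{one_bound}
\|b\|\le\kappa\|\Pi_\cW G-J\|,\qquad\|b\|^2\le\frac{\kappa^2}{1-\kappa^2}\|y\|^2.
\end{align}
\end{lemma}

\begin{proof}
By (\ref{mobius}), an element $J\in\cH$ solves (\ref{limit}) if and only if
\begin{align*}
\Pi G-J=\kappa\,\Pi B_\mu^*(G-J).
\end{align*}
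This equation and (\ref{error_eq}) have unique solutions, since $\kappa\Pi B_\mu^*$ has norm at most $\kappa<1$. Write $G-J=b+y+(G-\Pi_\cW G)$. The last term is orthogonal to $B_\mu\cH$, so $\Pi B_\mu^*$ annihilates it. This gives (\ref{error_eq}), and hence the first bound, as $b+y=\Pi_\cW G-J$. Since $b\in\cH$ and $y\perp\cH$, we also have $\|b\|^2\le\kappa^2(\|b\|^2+\|y\|^2)$, which is the second bound.
\end{proof}

\begin{remark}\label{general_state}
Take $\lambda=0$, let $\cH$ be all square integrable functions of $S_0$, and let $\cW$ be those of $(S_{-1},S_0)$. For an arbitrary stationary state process, the value function $J$ of the stationary regime MDP then satisfies
\begin{align*}
\big\|J-E[G|S_0]\big\|\le\frac{\beta}{\sqrt{1-\beta^2}}\,\big\|E[G|S_{-1},S_0]-E[G|S_0]\big\|.
\end{align*}
So the gap left open in \cite[Section 2.5]{kara2026} is controlled by the predictive value of one previous state.
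\end{remark}

\subsection{Growing Memories}

We consider feature spaces in which each level can recall the past of the level below.

\begin{assumption}\label{memory}
$\cH_0\subset\cH_1\subset\cdots$ are closed subspaces of $L_2$. There are real numbers $a_N$ with $\sup_N|a_N|<1$ such that
\begin{align*}
L(I-a_NL)^{-1}\cH_N\subset\cH_{N+1}\qquad\text{for all }N\ge0.
\end{align*}
\end{assumption}

If $a_N=0$ for all $N$, the condition is $L\cH_N\subset\cH_{N+1}$, and we speak of \emph{window spaces}. The main examples are the following.
\begin{itemize}
\item[1)] \emph{Tabular windows.} $\cH_N$ consists of all square integrable functions of $(S_{-N},\dots,S_0)$. The states may be quantized first. These are window spaces.
\item[2)] \emph{Stacked features.} $\cH_N$ is spanned by the coordinates of $\bPhi(S_0),\dots,\bPhi(S_{-N})$. These are window spaces as well.
\item[3)] \emph{Exponential traces.} Let $\Psi^0_t=\bPhi(S_t)$, and let $\Psi^{j+1}_t$ be the stationary solution of
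\[
\Psi^{j+1}_t=a_j\Psi^{j+1}_{t-1}+\Psi^j_{t-1}.
\]
Let $\cH_N$ be spanned by the coordinates of $\Psi_0^0,\dots,\Psi^N_0$.
\end{itemize}
To check the third example, put $q_N(z)=\prod_{j<N}(1-a_jz)$. Then $\Psi^j_0=L^jq_j(L)^{-1}\bPhi(S_0)$. The functions $z^j/q_j(z)$, $0\le j\le N$, vanish to different orders at $0$, so they form a basis of $\{p/q_N:\deg p\le N\}$. Thus
\begin{align}\label{rational}
\cH_N=\operatorname{span}\big\{p(L)q_N(L)^{-1}\phi^i(S_0):\ \deg p\le N,\ 1\le i\le d\big\},
\end{align}
and Assumption \ref{memory} follows.

Let $\Pi_N$ be the projection onto $\cH_N$, and let $J_N$ be the TD($\lambda$) limit on $\cH_N$. We use the notation
\begin{align*}
V_N:=\Pi_NG,\qquad b_N:=V_N-J_N,\qquad\Delta_N:=V_{N+1}-V_N.
\end{align*}
The increments $\Delta_N$ are orthogonal. Hence $V_N$ converges in $L_2$ to some $V_\infty$, and $\sum_{N\ge n}\|\Delta_N\|^2=\|V_\infty-V_n\|^2$.

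\subsection{Summability and Almost Orthogonality of the Biases}

We define
\begin{align*}
r:=\sup_N|\rho(a_N,\mu)|<1,\qquad s:=\sup_N|\rho(\beta,a_N)|<1,\qquad
K:=\frac{\kappa^2}{1-\kappa^2}\cdot\frac{1+r}{1-r}.
\end{align*}

\begin{theorem}\label{main}
Under Assumption \ref{memory}, the following hold for every $n\ge0$.
\begin{itemize}
\item[i.] The biases are square summable:
\begin{align*}
\sum_{N\ge n}\|b_N\|^2\le K\,\|V_\infty-V_n\|^2.
\end{align*}
\item[ii.] For every bounded real sequence $w$, the series $\sum_Nw_Nb_N$ converges in $L_2$, and
\begin{align*}
\Big\|\sum_{N\ge n}w_Nb_N\Big\|^2\le\frac{1+s}{1-s}\,K\,\|w\|_\infty^2\,\|V_\infty-V_n\|^2.
\end{align*}
\item[iii.] For every $\beta$, every $\lambda$ and every constant sequence $a_N=a\in(-1,1)$, the constants in (i) and (ii) are the smallest possible. This remains true for the traces of a single bounded feature, with bounded costs.
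\end{itemize}
\end{theorem}

For window spaces we have $r=\beta\lambda$ and $s=\beta$. Taking uniform weights in (ii), the two bounds become
\begin{align}
\sum_{N\ge n}\|b_N\|^2&\le\frac{\beta^2(1-\lambda)^2}{(1-\beta^2)(1-\beta\lambda)^2}\,\|V_\infty-V_n\|^2,\label{window_sum}\\
\Big\|\frac1M\sum_{N=n}^{n+M-1}b_N\Big\|&\le\frac{\beta(1-\lambda)}{(1-\beta)(1-\beta\lambda)}\cdot\frac{\|V_\infty-V_n\|}{M}.\label{window_avg}
\end{align}
The case $\lambda=0$ is (\ref{intro}). Part (i) and convexity alone would give only the order $M^{-1/2}$ in (\ref{window_avg}).

The proof rests on two lemmas. Let $\cW_N$ be the closure of $\cH_N+B_\mu\cH_N$. These spaces increase with $N$. By Lemma \ref{one_space}, the bias $b_N$ comes from the component of $G$ in $\cW_N\ominus\cH_N$. The first lemma says that $\cW_N$ makes a uniformly acute angle with the next memory level.

\begin{lemma}\label{angle}
For every $y\in\cW_N$, we have $\dist(y,\cH_{N+1})\le r\|y\|$.
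\end{lemma}

\begin{proof}
Since $(I-a_NL)^{-1}=I+a_NL(I-a_NL)^{-1}$, Assumption \ref{memory} gives
\begin{align}\label{affine}
(c_0I+c_1L)(I-a_NL)^{-1}\cH_N\subset\cH_{N+1}\qquad\text{for all }c_0,c_1\in\R.
\end{align}
Let $R_N:=(I-\mu L)(I-a_NL)^{-1}$. Both $R_N$ and $R_NB_\mu=(L-\mu I)(I-a_NL)^{-1}$ have the form in (\ref{affine}). Therefore $R_N\cW_N\subset\cH_{N+1}$. By (\ref{mobius}), $R_N^{-1}$ is a positive multiple of $I-\rho(a_N,\mu)B_\mu$. So every nonzero $y\in\cW_N$ can be written as
\begin{align*}
y=g-\rho(a_N,\mu)B_\mu g,\qquad 0\neq g\in\cH_{N+1}.
\end{align*}
In particular $\|y-g\|\le r\|g\|$. Computing the sine of the angle between $y$ and $g$ in two ways, we get
\begin{align*}
\frac{\dist(y,\R g)}{\|y\|}=\frac{\dist(g,\R y)}{\|g\|}\le\frac{\|g-y\|}{\|g\|}\le r.
\end{align*}
\end{proof}

The second lemma says that $b_N$ is concentrated on the last few levels of the memory. For a window, these correspond to its oldest observations.

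\begin{lemma}\label{decay}
For $0\le n\le N$, we have $\|\Pi_nb_N\|\le s^{N-n}\|b_N\|$. Consequently,
\[
|\langle b_n,b_N\rangle|\le s^{N-n}\|b_n\|\,\|b_N\|.
\]
\end{lemma}

\begin{proof}
Let $n<N$ and $f\in\cH_n$. By (\ref{affine}), $R_nf\in\cH_N$. Using it as a test function in (\ref{limit}) gives
\begin{align*}
\big\langle G-J_N,\;(I-\beta L)(I-a_nL)^{-1}f\big\rangle=0.
\end{align*}
By (\ref{mobius}), this says that $\langle G-J_N,f\rangle=\rho(\beta,a_n)\langle G-J_N,B_{a_n}f\rangle$. Both $f$ and $B_{a_n}f$ lie in $\cH_{n+1}\subset\cH_N$, again by (\ref{affine}). We may therefore replace $G-J_N$ by its projection $b_N$, and we obtain
\begin{align*}
|\langle b_N,f\rangle|\le s\,\|\Pi_{n+1}b_N\|\,\|f\|.
\end{align*}
Thus $\|\Pi_nb_N\|\le s\|\Pi_{n+1}b_N\|$, and the first claim follows by iteration. The second follows because $b_n\in\cH_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
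(i) Let $y_N:=\Pi_{\cW_N}G-V_N$. We claim that
\begin{align}\label{recursion}
\|y_N\|^2\le(1+r)\|\Delta_N\|^2+r\|y_{N+1}\|^2.
\end{align}
We may assume $y_N\ne0$. Put $\sigma:=\dist(y_N,\cH_{N+1})/\|y_N\|$, so that $\sigma\le r$ by Lemma \ref{angle}. The vector $y_N$ lies in $\cW_{N+1}\ominus\cH_N$, and the projection of $G$ onto this space is $\Delta_N+y_{N+1}$. Since $\Delta_N\in\cH_{N+1}$ and $y_{N+1}\perp\cH_{N+1}$,
\begin{align*}
\|y_N\|^2=\langle G,y_N\rangle=\langle\Delta_N+y_{N+1},y_N\rangle
\le\|y_N\|\Big(\sqrt{1-\sigma^2}\,\|\Delta_N\|+\sigma\|y_{N+1}\|\Big).
\end{align*}
If $r=0$, this proves (\ref{recursion}). If $r>0$, the Cauchy--Schwarz inequality gives
\begin{align*}
\|y_N\|^2\le\Big(\frac{1-\sigma^2}{1+r}+\frac{\sigma^2}{r}\Big)\Big((1+r)\|\Delta_N\|^2+r\|y_{N+1}\|^2\Big).
\end{align*}
The first factor increases with $\sigma$ and equals $1$ at $\sigma=r$, so (\ref{recursion}) holds again.

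We iterate (\ref{recursion}), using $\|y_N\|\le\|G\|$ and $r<1$. Together with Lemma \ref{one_space}, this yields
\begin{align}\label{local}
\|b_N\|^2\le\frac{\kappa^2}{1-\kappa^2}\,(1+r)\sum_{k=0}^\infty r^k\|\Delta_{N+k}\|^2,
\end{align}
with the convention $0^0=1$. Summing over $N\ge n$ proves (i).

(ii) Let $F$ be a finite set of indices. By Lemma \ref{decay} and the inequality $2xy\le x^2+y^2$,
\begin{align*}
\Big\|\sum_{N\in F}w_Nb_N\Big\|^2\le\sum_{j,N\in F}s^{|N-j|}\,\|w_jb_j\|\,\|w_Nb_N\|
\le\frac{1+s}{1-s}\sum_{N\in F}w_N^2\|b_N\|^2.
\end{align*}
By (i), the partial sums are Cauchy and their limit satisfies the stated bound.

(iii) The extremal processes are constructed in Appendix \ref{sharp_app}.
\end{proof}

\begin{remark}
Nestedness of the spaces is not enough for Theorem \ref{main}. Indeed, for $\lambda<1$ the optimal constant $K$ tends to infinity as $|a|\to1$. So no constant depending only on $\beta$ and $\lambda$ works for all increasing sequences of feature spaces.
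\end{remark}

\section{Error Analysis for TD(0) on Windows}\label{window_sec}

In this section $\lambda=0$ and the $\cH_N$ are window spaces. Lemma \ref{one_space} with $\cW=\cH_{N+1}$ gives
\begin{align}\label{window_local}
b_N=\beta\,\Pi_NL^{-1}(b_N+\Delta_N),\qquad\|b_N\|^2\le\frac{\beta^2}{1-\beta^2}\|\Delta_N\|^2.
\end{align}
This is the announced improvement of (\ref{classical}).

\subsection{Removing the Approximation Factor}\label{factor_sec}

Let $V\in L_2$ be any target with $\Pi_NV=V_N$ for all $N$. One may take $V=V_\infty$, or $V=E[G|\mathcal{F}]$ for any $\sigma$-algebra $\mathcal F$ for which all features are measurable. In particular, for stacked features of a Markov chain with costs $c(S_t)$, $V$ may be the usual value function. Let $e_N:=\|V-V_N\|$ be the best approximation error in $\cH_N$.

\begin{corollary}\label{factor}
For every $N$,
\begin{align}\label{two_level}
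\|J_N-V\|^2\le\frac{e_N^2-\beta^2e_{N+1}^2}{1-\beta^2}.
\end{align}
With the weights $w_N=(1-\beta^2)\beta^{2N}/(1-\beta^{2M})$, $0\le N<M$, we have
\begin{align}\label{geometric}
\Big\|\sum_{N<M}w_NJ_N-V\Big\|^2\le\sum_{N<M}w_N\|J_N-V\|^2\le\frac{e_0^2}{1-\beta^{2M}}.
\end{align}
This also holds for $M=\infty$, with right side $e_0^2$. Finally, if $M<\infty$ and $e_M>0$, then
\begin{align}\label{log_rule}
\sum_{N<M}\Big(\frac{\|J_N-V\|^2}{e_N^2}-1\Big)\le\frac{2\beta^2}{1-\beta^2}\log\frac{e_0}{e_M}.
\end{align}
\end{corollary}

\begin{proof}
By orthogonality, $\|J_N-V\|^2=e_N^2+\|b_N\|^2$ and $\|\Delta_N\|^2=e_N^2-e_{N+1}^2$. So (\ref{two_level}) follows from (\ref{window_local}). After multiplication by $w_N$, the right side of (\ref{two_level}) telescopes. Together with convexity, this gives (\ref{geometric}). By (\ref{two_level}), the $N$-th term in (\ref{log_rule}) is at most $\frac{\beta^2}{1-\beta^2}(1-e_{N+1}^2/e_N^2)$. We apply $1-x\le\log(1/x)$ and sum.
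\end{proof}

Bound (\ref{geometric}) compares TD(0) on the enlarged spaces with the best approximation in the original space $\cH_0$. For $M=1$ it is the bound of Tsitsiklis and Van Roy. For $M\ge1/(1-\beta)$ its right side is less than $1.2\,e_0^2$, whatever the discount factor. Bound (\ref{log_rule}) compares TD(0) with the best approximation in the \emph{same} space. If $\inf_Ne_N>0$, it shows that the approximation factor tends to one, with a summable excess.

The average in (\ref{geometric}) needs $M$ runs of (\ref{td}), which can share one trajectory. The same guarantee is available from a single run in which the window length varies. Let $\nu_t\in\{0,\dots,M-1\}$ be a stationary process, independent of the data, with $\nu_{t+1}\le\nu_t+1$. We add $\nu_t$ to the state and use the feature space
\begin{align*}
\hat\cH:=\Big\{\sum_{N<M}1_{\{\nu_0=N\}}f_N:\ f_N\in\cH_N\Big\}.
\end{align*}

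\begin{prop}\label{single}
Let $w_N=P(\nu_0=N)$. The TD(0) limit $\hat J$ on $\hat\cH$ satisfies
\begin{align*}
\|\hat J-V_{\nu_0}\|^2\le\frac{\beta^2}{1-\beta^2}\sum_{N<M}w_N\|\Delta_N\|^2.
\end{align*}
In particular, let $\nu_t$ be the Markov chain that moves from $N<M-1$ to $N+1$ with probability $\beta^2$ and otherwise returns to $0$, and that always moves from $M-1$ to $0$. Then $\|\hat J-V\|^2\le e_0^2/(1-\beta^{2M})$.
\end{prop}

\begin{proof}
We work on the product of the two probability spaces. Let $\cW$ consist of all sums $\sum_{i,j}1_{\{\nu_{-1}=i,\,\nu_0=j\}}f_{ij}$ with $f_{ij}\in\cH_{i+1}$. It contains $\hat\cH$ because $\nu_0\le\nu_{-1}+1$, and it contains $L\hat\cH$ because $L\cH_i\subset\cH_{i+1}$. By independence, the projections of $G$ onto $\hat\cH$ and $\cW$ are $V_{\nu_0}$ and $V_{\nu_{-1}+1}$. As $\nu_{-1}$ and $\nu_0$ have the same law,
\begin{align*}
\|V_{\nu_{-1}+1}-V_{\nu_0}\|^2=\|V_{\nu_{-1}+1}\|^2-\|V_{\nu_0}\|^2=\sum_{N<M}w_N\|\Delta_N\|^2.
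\end{align*}
Lemma \ref{one_space} gives the first claim. Adding $\|V-V_{\nu_0}\|^2=\sum_Nw_Ne_N^2$, we get
\[
\|\hat J-V\|^2\le\sum_{N<M}w_N\frac{e_N^2-\beta^2e_{N+1}^2}{1-\beta^2}.
\]
The stationary law of the given chain is proportional to $\beta^{2N}$, so the sum telescopes as in (\ref{geometric}).
\end{proof}

\subsection{Attainable Bias Sequences}\label{inverse_sec}

The inequality in (\ref{window_local}) is the only constraint that links the sizes of the biases to the sizes of the increments.

\begin{theorem}\label{inverse}
Let $\delta_N,\epsilon_N\ge0$ and $\sum_N\delta_N^2<\infty$. There exist a stationary process and window spaces with $\|\Delta_N\|=\delta_N$ and $\|b_N\|=\epsilon_N$ for all $N$ if and only if
\begin{align*}
\epsilon_N\le\frac{\beta}{\sqrt{1-\beta^2}}\,\delta_N\qquad\text{for all }N.
\end{align*}
One can use tabular windows of a state with four values. If $\delta$ has finite support, the states and costs can be taken to be functions of a finite, irreducible and aperiodic Markov chain.
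\end{theorem}

\begin{proof}
Necessity is (\ref{window_local}). For sufficiency, let $Z_t\in\{-1,1\}$ be the stationary Markov chain that changes sign with probability $(1-\beta)/2$. Let $\xi_t$ be independent fair signs, independent of $Z$. We use tabular windows of $S_t=(Z_t,\xi_t)$.

The chain is reversible, so $E[Z_{-N-1}|S_{-N},\dots,S_0]=\beta Z_{-N}$. Hence $Z_{-N-1}-\beta Z_{-N}$ and $\xi_0\xi_{-N-1}$ are orthogonal elements of $\cH_{N+1}\ominus\cH_N$, with squared norms $1-\beta^2$ and $1$. Set
\begin{align*}
p_N&=\epsilon_N/\beta,\qquad p_N'=\big(\delta_N^2-(1-\beta^2)p_N^2\big)^{1/2},\\
G&=\sum_{N\ge0}\big[p_N(Z_{-N-1}-\beta Z_{-N})+p'_N\xi_0\xi_{-N-1}\big],
\end{align*}
and $C_0=G-\beta L^{-1}G$. Then $V_0=0$, $V_\infty=G$, and $\Delta_N$ is the $N$-th summand, which has norm $\delta_N$. Moreover,
\begin{align*}
\beta\,\Pi_NL^{-1}\big(\beta p_NZ_{-N}+\Delta_N\big)=\beta\,\Pi_N\big(p_NZ_{-N}+p_N'\xi_1\xi_{-N}\big)=\beta p_NZ_{-N}.
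\end{align*}
By uniqueness in (\ref{error_eq}), $b_N=\beta p_NZ_{-N}=\epsilon_NZ_{-N}$, which has norm $\epsilon_N$.

If $\delta_N=0$ for $N\ge M$, then $(S_t,C_t)$ is a function of $(S_{t-M},\dots,S_{t+1})$. This is a finite, irreducible and aperiodic Markov chain.
\end{proof}

We record three consequences.
\begin{itemize}
\item The whole budget in (\ref{intro}) can be spent on any one window length. So the bias need not decrease with $N$, and no uniform rate holds at a prescribed $N$.
\item No fixed affine combination of $M$ windows has worst-case bias of smaller order than $1/M$. One of its weights has modulus at least $1/M$, and the budget can be spent on that window.
\item The factor $(1-\beta^{2M})^{-1}$ in (\ref{geometric}) cannot be improved even by selecting the best of the first $M$ windows. Take $V=V_\infty$, choose $\delta$ so that $e_N^2=1-\beta^{2(M-N)}$ for $N\le M$, and take each $\epsilon_N$ maximal. Then $\|J_N-V\|=1$ for all $N<M$.
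\end{itemize}

\subsection{An Asymptotic Identity for Stacked Features}\label{identity_sec}

The examples above were designed to be extremal. For stacked features, we now show that equality holds asymptotically for every cost, under a mild condition on the features.

Let $\cH_N$ be spanned by the coordinates of $\bPhi(S_0),\dots,\bPhi(S_{-N})$. For $n\ge1$, let $\zeta_n$ be $\bPhi(S_0)$ minus its coordinatewise projection onto $L\cH_{n-1}$. This is the error of the best linear prediction of the features from their $n$ previous values. The matrices $\Sigma_n:=E[\zeta_n\zeta_n^\intercal]$ decrease to a limit $\Sigma_\infty$.

\begin{assumption}\label{nondet}
$\Sigma_\infty$ is positive definite.
\end{assumption}

In words, no nonzero combination of the features is exactly linearly predictable from their past. This holds, for example, if the features are observed with independent nondegenerate additive noise. A constant feature can be allowed by imposing the assumption on the other features after centering them. The constants are fixed by $L$ and split off orthogonally, so they contribute to neither $b_N$ nor $\Delta_N$.

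\begin{theorem}\label{identity}
Under Assumption \ref{nondet}, there are numbers $\beta_N\in[0,\beta]$ with $\beta_N\to\beta$, not depending on the cost, such that for all $N\geq 1$
\begin{align*}
\frac{\beta_N^2}{1-\beta_N^2}\|\Delta_N\|^2\le\|b_N\|^2\le\frac{\beta^2}{1-\beta^2}\|\Delta_N\|^2.
\end{align*}
Consequently, in the notation of Section \ref{factor_sec}, if $e_N>0$ for all $N$ then
\begin{align}\label{exact_factor}
\frac{\|J_N-V\|^2}{e_N^2}=\frac{1-\beta^2(e_{N+1}/e_N)^2}{1-\beta^2}+o(1)\qquad\text{as }N\to\infty.
\end{align}
\end{theorem}

\begin{proof}
Let $u:=b_N+\Delta_N\in\cH_{N+1}$. We have the orthogonal decomposition
\[
\cH_{N+1}=L\cH_N\oplus\mathcal{I},\qquad\mathcal{I}:=\{v^\intercal\zeta_{N+1}:v\in\R^d\}.
\]
The operator $L\Pi_NL^{-1}$ is the projection onto $L\cH_N$. Hence (\ref{window_local}) gives
\begin{align}\label{defect}
\|b_N\|^2=\beta^2\big(\|u\|^2-\|\Pi_{\mathcal{I}}u\|^2\big).
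\end{align}
It remains to show that the last term is negligible. Let $f=v^\intercal\zeta_{N+1}$ have norm one, and let $1\le n\le N$. Since $\Sigma_{N+1}\ge\Sigma_\infty$, we have $v^\intercal v\le1/\sigma_{\min}$, where $\sigma_{\min}$ is the smallest eigenvalue of $\Sigma_\infty$. Since $v^\intercal\zeta_n\in\cH_n$,
\begin{align*}
\dist(f,\cH_n)^2\le\|v^\intercal(\zeta_n-\zeta_{N+1})\|^2=v^\intercal(\Sigma_n-\Sigma_{N+1})v
\le\frac{\operatorname{tr}(\Sigma_n-\Sigma_\infty)}{\sigma_{\min}}=:\omega_n^2,
\end{align*}
and $\omega_n\to0$. On the other hand $\Pi_nu=\Pi_nb_N$, so Lemma \ref{decay} gives $\|\Pi_nu\|\le\beta^{N-n}\|u\|$. Therefore
\begin{align*}
|\langle u,f\rangle|\le\|\Pi_nu\|+\|u\|\dist(f,\cH_n)\le(\beta^{N-n}+\omega_n)\|u\|.
\end{align*}
Take $n=\lceil N/2\rceil$ and put $\eta_N:=\min\{1,\beta^{N-n}+\omega_n\}$. Then $\eta_N\to0$ and $\|\Pi_{\mathcal{I}}u\|\le\eta_N\|u\|$. With $\beta_N^2:=\beta^2(1-\eta_N^2)$, equation (\ref{defect}) yields
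\[
\|b_N\|^2\ge\beta_N^2\big(\|b_N\|^2+\|\Delta_N\|^2\big).
\]
This is the lower bound, and the upper bound is (\ref{window_local}). Finally, (\ref{exact_factor}) follows from $\|J_N-V\|^2=e_N^2+\|b_N\|^2$ and $\|\Delta_N\|^2=e_N^2-e_{N+1}^2\le e_N^2$.
\end{proof}

Theorem \ref{identity} answers the third question of the introduction. Take $V=V_\infty$, so that $e_N$ is the error caused by truncating the past. If $e_{N+1}/e_N\to\varrho$, the approximation factor of TD(0) converges to
\[
\sqrt{\frac{1-\beta^2\varrho^2}{1-\beta^2}}.
\]
When the past is forgotten very fast ($\varrho=0$), this is the worst-case factor of Tsitsiklis and Van Roy. When it is forgotten slowly ($\varrho=1$), as under power law decay, TD(0) is asymptotically as accurate as the best predictor with the same features.

\section{Finite-Memory Policy Evaluation without Filter Stability}\label{pomdp_sec}

Consider a POMDP on Borel spaces, with hidden state $X_t$, observation $Y_t$, action $U_t$ and bounded cost $C_t=c(X_t,U_t)$. Its finite-memory variables are
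\begin{align*}
h_t^N=(Y_{t-N},\dots,Y_t,U_{t-N},\dots,U_{t-1}).
\end{align*}
Fix a policy $U_t\sim\gamma(\cdot|h_t^\ell)$ with memory $\ell$.

\begin{assumption}\label{stationary}
The Markov chain $(X_t,h_t^\ell,U_t)$ has an invariant probability measure, and the process is stationary with this marginal.
\end{assumption}

The minorization condition in \cite[Section 4.4]{kara2026} provides such a measure, but we need only its existence. Let $\cH_N$ consist of all square integrable functions of $h_0^N$. These are window spaces, because $h_{-1}^N$ is part of $h_0^{N+1}$. For $N\ge\ell$, the TD(0) limit $J_N$ is the value of $\gamma$ in the stationary regime MDP with state $h^N_t$. The true value of $\gamma$ given the window is $V_N=E[G|h_0^N]$, and $V_\infty$ is its true value given all past observations and actions.

\begin{theorem}\label{pomdp}
Let Assumption \ref{stationary} hold, and put $D:=\|V_\infty-V_\ell\|\le\|c\|_\infty/(1-\beta)$.
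\begin{itemize}
\item[i.] For every $\epsilon>0$, the inequality $\|J_N-V_N\|\le\epsilon$ holds for all but at most
\begin{align*}
\frac{\beta^2D^2}{(1-\beta^2)\,\epsilon^2}
\end{align*}
window lengths $N\ge\ell$. Moreover, $J_N\to V_\infty$ almost surely.
\item[ii.] For all $n\ge\ell$ and $M\ge1$,
\begin{align*}
\Big\|\frac1M\sum_{N=n}^{n+M-1}J_N-V_\infty\Big\|\le\Big(1+\frac{\beta}{(1-\beta)M}\Big)\min_{f\in\cH_n}\|f-V_\infty\|.
\end{align*}
\item[iii.] For each $N\ge\ell$, let $\bPhi_N$ be any finite family of bounded basis functions of $h^N_0$. Let $F_N$ be the TD(0) limit on their span, and let $\epsilon_N$ be the distance from $V_N$ to this span. Then
\begin{align*}
\|F_N-V_N\|^2\le\frac{\epsilon_N^2+\beta^2\|\Delta_N\|^2}{1-\beta^2},
\qquad\text{where}\qquad\sum_{N\ge\ell}\|\Delta_N\|^2=D^2.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
The count in (i) follows from (\ref{window_sum}) with $\lambda=0$. The same bound gives $E\sum_Nb_N^2<\infty$, so $b_N\to0$ almost surely. Also $V_N\to V_\infty$ almost surely, by martingale convergence. Part (ii) follows from (\ref{window_avg}), the triangle inequality and $\|V_N-V_\infty\|\le\|V_n-V_\infty\|$ for $N\ge n$.

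For (iii), let $\Pi$ be the projection onto the span of $\bPhi_N$. This span and its lag both lie in $\cH_{N+1}$. The first bound in (\ref{one_bound}) therefore gives $\|\Pi G-F_N\|\le\beta\|V_{N+1}-F_N\|$. Since $\Pi G=\Pi V_N$ and $\Delta_N\perp\cH_N$,
\begin{align*}
\|V_N-F_N\|^2=\epsilon_N^2+\|\Pi G-F_N\|^2\le\epsilon_N^2+\beta^2\big(\|V_N-F_N\|^2+\|\Delta_N\|^2\big).
\end{align*}
Rearranging completes the proof.
\end{proof}

The bases in (iii) need not be related for different $N$. The total error splits as
\[
\|F_N-V_\infty\|^2=\|V_N-V_\infty\|^2+\|F_N-V_N\|^2.
\]
Every function of the window pays the first term, and a rate for it requires an assumption such as filter stability. Theorem \ref{pomdp} shows that no such assumption is needed to control the second term at most window lengths.

\begin{remark}
The bias $b_N$ is the difference between the TD(1) and TD(0) limits, a state-value version of the discrepancy in \cite{allen2024}. By Theorem \ref{pomdp}(i), it is small for all but boundedly many window lengths in every POMDP with a given cost bound. This includes POMDPs in which $V_N$ stays far from $V_\infty$ for arbitrarily many $N$. For sliding windows, a small discrepancy is therefore weak evidence that the memory is long enough.
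\end{remark}

\appendix

\section{Proof of Theorem \ref{main}(iii)}\label{sharp_app}

\begin{proof}
We take $n=0$. For $\lambda=1$ both constants are zero, so we assume $\mu<\beta$.

{\bf The space.} Let $\xi_t$ be independent fair signs. Identify the power series $f(z)=\sum_{k\ge0}f_kz^k$ with the random variable $\sum_kf_k\xi_{-k}$. This embeds the Hardy space $H^2$ with real coefficients isometrically in $L_2$. On $H^2$, the operator $L$ is multiplication by $z$, and $B_q$ is multiplication by $B_q(z)=(z-q)/(1-qz)$. The function $k_q(z):=1/(1-qz)$ satisfies $\langle f,k_q\rangle=f(q)$.

We use the standard description of finite-dimensional model spaces \cite{garcia2016}: for $q_0,\dots,q_N\in(-1,1)$, not necessarily distinct,
\begin{align}\label{model}
H^2\ominus B_{q_0}\cdots B_{q_N}H^2=\Big\{\frac{p(z)}{\prod_{j=0}^N(1-q_jz)}:\ \deg p\le N\Big\}.
\end{align}

{\bf The process.} We take the single bounded feature $\phi(S_t)=S_t=\sum_{k\ge0}\beta^k\xi_{t-k}$, which at time $0$ is $k_\beta$. Let $\cH_N$ be its trace spaces with $a_N=a$. By (\ref{rational}) and (\ref{model}),
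\begin{align}\label{spaces}
\cH_N=H^2\ominus B_\beta B_a^NH^2,\qquad\frac{1-\beta z}{1-\mu z}\,\cH_N=H^2\ominus B_\mu B_a^NH^2.
\end{align}
Fix $x\in(-1,1)$ and put $G=B_\beta k_x$. Its coefficients are absolutely summable, so the cost $C_0=G-\beta L^{-1}G$ is bounded. Let $t:=\rho(x,a)$. For $f\in H^2$,
\begin{align*}
\langle G,B_\beta B_a^Nf\rangle=\langle k_x,B_a^Nf\rangle=t^Nf(x)=\big\langle t^NB_\beta B_a^Nk_x,\,B_\beta B_a^Nf\big\rangle.
\end{align*}
Hence $G-V_N=t^NB_\beta B_a^Nk_x$. In particular $V_0=0$, $V_\infty=G$ and $\|V_\infty-V_0\|^2=1/(1-x^2)$.

{\bf The bias.} We claim that
\begin{align}\label{explicit}
b_N=A\,t^NB_a^Nk_\beta,\qquad A:=\frac{\beta-\mu}{1-x\mu}.
\end{align}
The right side belongs to $\cH_N$ by (\ref{model}). Let $J$ be $V_N$ minus this element. Then
\begin{align*}
G-J=t^NB_a^N\big(B_\beta k_x+Ak_\beta\big).
\end{align*}
The function in parentheses vanishes at $z=\mu$, by the choice of $A$. So $G-J\in B_\mu B_a^NH^2$. By (\ref{spaces}), $J$ solves (\ref{limit}) on $\cH_N$, which proves (\ref{explicit}).

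{\bf The first constant.} We have $\|k_\beta\|^2=1/(1-\beta^2)$ and $1-t^2=(1-a^2)(1-x^2)/(1-ax)^2$. Therefore
\begin{align*}
\frac{\sum_N\|b_N\|^2}{\|V_\infty-V_0\|^2}=\frac{A^2(1-x^2)}{(1-\beta^2)(1-t^2)}
=\frac{(\beta-\mu)^2(1-ax)^2}{(1-\beta^2)(1-a^2)(1-x\mu)^2}.
\end{align*}
By (\ref{kappa}), as $x\to\pm1$ this tends to
\begin{align*}
\frac{\kappa^2}{1-\kappa^2}\left(\frac{(1+\mu)(1-a)}{(1-\mu)(1+a)}\right)^{\pm1}
=\frac{\kappa^2}{1-\kappa^2}\left(\frac{1+\rho(\mu,a)}{1-\rho(\mu,a)}\right)^{\pm1}.
\end{align*}
Since $r=|\rho(\mu,a)|$, the larger of the two limits is $K$.

{\bf The second constant.} For $j\le N$,
\begin{align*}
\langle B_a^jk_\beta,B_a^Nk_\beta\rangle=\langle k_\beta,B_a^{N-j}k_\beta\rangle=\frac{\rho(\beta,a)^{N-j}}{1-\beta^2}.
\end{align*}
Choose $\chi\in\{-1,1\}$ with $\chi\,t\,\rho(\beta,a)=|t|s$, and take $w_N=\chi^N$. Summing the geometric series in (\ref{explicit}) gives
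\begin{align*}
\Big\|\sum_Nw_Nb_N\Big\|^2=\frac{1+|t|s}{1-|t|s}\sum_N\|b_N\|^2.
\end{align*}
Let $x$ tend to the endpoint that gave $K$ above. Then $|t|\to1$, so the ratio of the left side to $\|V_\infty-V_0\|^2$ tends to $\frac{1+s}{1-s}K$.

{\bf Uniform averages of tabular windows.} For completeness, we check the second constant in (\ref{intro}) in the form stated there. In the construction for Theorem \ref{inverse}, take $\epsilon_N=\beta$ and $\delta_N=\sqrt{1-\beta^2}$ for $N<M$, and $\epsilon_N=\delta_N=0$ otherwise. The first bound in (\ref{intro}) is then an equality. Also $b_N=\beta Z_{-N}$ for $N<M$, so
\begin{align*}
\frac{\|\sum_{N<M}b_N\|^2}{\|V_\infty-V_0\|^2}=\frac{\beta^2}{M(1-\beta^2)}\sum_{j,N<M}\beta^{|N-j|}\longrightarrow\frac{\beta^2}{(1-\beta)^2}
\end{align*}
as $M\to\infty$.
\end{proof}

\end{document}
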